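# Cottle's constraint qualification without the PLV property: sharp smoothness conditions in the index

Claude

*Autonomous unpublished manuscript*

**Abstract** For semi-infinite programs with locally Lipschitz constraints, Kanzi derived the Kuhn-Tucker constraint qualification from Cottle's under the Pshenichnyi-Levin-Valadier (PLV) property. We determine when smoothness in the index, with bounds locally uniform in the decision variable, can replace this property. Let the index set be compact, semialgebraic and infinite, and let smoothness be measured by a Denjoy-Carleman class. With finitely many active indices, the implication holds exactly for the quasianalytic classes if the constraints share a Lipschitz constant, and exactly for the analytic class if they need not. With arbitrary active sets it holds for no class. If the constraints have directional expansions of a common order greater than one, it holds exactly for the analytic class. For analytic systems indexed by a compact subset of the line, with one active index, it holds exactly when that index is isolated or the index set is non-thin there, which is decided by Wiener's criterion. Karush-Kuhn-Tucker conditions follow in the positive cases.

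**Keywords** Semi-infinite programming · Constraint qualification · Optimality condition · Quasianalytic class · Thin set

## 1 Introduction

Semi-infinite programming deals with the minimization of a function of finitely many variables under infinitely many inequalities. The problem studied here is

$$\inf f(x)\quad\text{s.t.}\quad g_y(x):=g(x,y)\le 0,\ \ y\in I,\qquad x\in\mathbb R^n. \tag{SIP}$$

The set $I\subset\mathbb R^m$ is nonempty and compact, and $f$ and all $g_y$ are real-valued and locally Lipschitz. The Lipschitz constants may depend on $y$.

When $I$ is finite, the Cottle constraint qualification (CCQ) implies the Kuhn-Tucker one (KTCQ), which implies the Guignard one (GCQ). For infinite $I$ the first implication can fail, because constraints that are inactive at a point can shape the feasible set arbitrarily close to it. Mordukhovich and Nghia [12, Example 3.3] give a countable system for which the Karush-Kuhn-Tucker (KKT) condition fails under the differentiable form of the CCQ.

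Kanzi [8, Theorem 3.7] restored the implication by assuming the PLV property, which had been studied for convex systems in [10]. This property requires the subdifferential of $G=\sup_y g_y$ to be generated by those of the active constraints. For general Lipschitz families, the available subdifferential estimates and multiplier rules involve subgradients at nearby or almost active indices; see [6, Theorem 2.8.2] and [13,16,21]. They reduce to active indices under continuity assumptions on the subgradients. Envelope theorems likewise use equidifferentiability in $x$ [11], and uniqueness of the maximizer is no substitute for it [15]. These assumptions all control the first-order behaviour in $x$ uniformly in the index.

The paper [8] closes by observing that an explicit dependence on the index gives better results for smooth min-max problems, and that such information is missing from its general nonsmooth setting. We keep the nonsmoothness in $x$ and ask how much smoothness in $y$ makes the PLV property unnecessary.

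Theorem 3.12 answers this for infinite compact semialgebraic index sets, for Denjoy-Carleman classes, and for all eight combinations of three side conditions. Theorem 3.13 gives the threshold for finite smoothness on a cube. Theorem 3.14 characterizes the admissible compact index sets on the line, for analytic systems with one active index. The positive results apply to systems with $0\in\partial_cG(\bar x)$, for which upper estimates of $\partial_cG(\bar x)$ give only a trivial Fritz John condition (Example 3.7). To our knowledge these characterizations are new.

Two ideas behind the positive results are classical. Balancing a growth condition against the Lipschitz constant of a perturbation is standard in sensitivity analysis [4, Proposition 4.32]. Passing from pointwise to almost uniform bounds for analytic functions goes back to Hartogs' lemma and Leja's polynomial lemma [9], and is a basic tool for separately analytic functions [20].

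Section 2 fixes the notation and states the results that we quote. Section 3 contains the theorems on constraint qualifications and the examples that make them sharp. Section 4 gives the consequences for optimality conditions.

## 2 Notations and preliminaries

For $S\subseteq\mathbb R^n$ we write $conv(S)$ and $cone(S)$ for the convex hull and the convex cone generated by $S$. We put

$$S^0:=\{d\mid\langle\xi,d\rangle\le0\ \ \forall\xi\in S\},\qquad S^s:=\{d\mid\langle\xi,d\rangle<0\ \ \forall\xi\in S\}.$$

If $S^s\neq\varnothing$, its closure is $S^0$. The contingent cone and the cone of attainable directions at $\bar x\in S$ are the closed cones

$$T(S,\bar x):=\Big\{d\ \Big|\ \liminf_{t\downarrow0}\frac{dist(\bar x+td,S)}t=0\Big\},\qquad A(S,\bar x):=\Big\{d\ \Big|\ \lim_{t\downarrow0}\frac{dist(\bar x+td,S)}t=0\Big\}.$$

The Clarke directional derivative and subdifferential of $\varphi$ are denoted by $\varphi^0(\bar x;d)$ and $\partial_c\varphi(\bar x)$. The former is the support function of the latter, which is compact. The function $\varphi$ is *regular* at $\bar x$ if $\varphi^0(\bar x;\cdot)$ equals the one-sided directional derivative $\varphi'(\bar x;\cdot)$; see [6]. We write $\|h\|_Q:=\sup_Q|h|$.

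**Definition 2.1** A *weight* is a sequence $1=M_0\le M_1\le\cdots$ such that $M_k^2\le M_{k-1}M_{k+1}$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth function $h$ belongs to the Denjoy-Carleman class $C^M$ if locally, for some $B$,

$$|\partial^\nu h(y)|\le B^{|\nu|+1}\,|\nu|!\,M_{|\nu|}\qquad\text{for all multi-indices }\nu. \tag{1}$$

The weight is *analytic* if $\sup_k M_k^{1/k}<\infty$. It is *quasianalytic* if $\sum_{k\ge1}M_{k-1}/(kM_k)=\infty$.

Analytic weights are quasianalytic and define the real analytic functions. For every other weight, $M_k^{1/k}\to\infty$. The weight $M_k=\prod_{i=1}^k\log(i+e)$ is quasianalytic but not analytic. The Gevrey weights $M_k=(k!)^a$, $a>0$, are not quasianalytic. For a function on $\mathbb R$ we put

$$[h]_M:=\sup_{k\ge 0}\frac{\|h^{(k)}\|_{\mathbb R}}{k!\,M_k}.$$

Uniform bounds of the form (1) survive the substitution of a fixed real analytic map for $y$, on relatively compact subsets of its domain. Indeed, the Taylor polynomials of order $k$ of $h/M_k$ are bounded by $2B$ on complex balls of a fixed radius, and Cauchy's estimates apply to their composites with the map.

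**Theorem 2.2**

**a:** ([2, Theorem 0.1]) *Let $I$ be compact and semialgebraic. There are finitely many real analytic maps $\phi:(-3,3)^p\to\mathbb R^m$, with values in $I$, such that the sets $\phi([-1,1]^p)$ cover $I$.*

**b:** ([3, Sect. 6]) *Let $M$ be quasianalytic, and let $h$ be of class $C^M$ on an open set, with zero set $S\ne\varnothing$. On each compact subset of the domain, $|h|\ge c\,dist(\cdot,S)^N$ for some $c>0$ and $N\ge2$.*

**c:** ([7, Theorem 1.3.5]) *Let $M$ not be quasianalytic. There are nonzero functions $\varphi\ge0$ on $\mathbb R$ with $[\varphi]_M<\infty$ and with support in arbitrarily short intervals.*

Part (a) is the uniformization theorem written in charts. Part (c) is the cited theorem with $a_0=\eta$ and $a_k=\min\{\eta,\,2M_{k-1}/(kM_k)\}$, for small $\eta>0$.

**Theorem 2.3** *Let $Q\subset\mathbb R^p$ be a closed cube.*

**a:** ([14]) *For $k\ge2$ there is $C$ such that $\|\nabla h\|_Q\le C\|h\|_Q^{1-1/k}\|h\|_{C^k(Q)}^{1/k}$ for all $h\in C^k(Q)$.*

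**b:** (Bernstein; see [19]) *For a uniformly bounded family of holomorphic functions on a complex neighbourhood of $Q$, there are $C_0,a>0$ with the following property. For every $D\ge0$, each member is within $C_0e^{-aD}$ on $Q$ of a polynomial of degree at most $D$.*

**c:** (Remez inequality [5]) *For every $\eta>0$ there is $\delta>0$ such that $\|\Pi\|_Q\le e^{\eta\deg\Pi}\|\Pi\|_E$ for all polynomials $\Pi$ and all measurable $E\subseteq Q$ with $vol(Q\setminus E)\le\delta$.*

A set $E\subseteq\mathbb C$ is *thin* at $\zeta$ if $\zeta$ is not a limit point of $E$, or if some function $u$, subharmonic near $\zeta$, satisfies

$$\limsup_{z\to\zeta,\ z\in E\setminus\{\zeta\}}u(z)<u(\zeta).$$

By Wiener's criterion [17, Theorem 5.4.1], a compact set $E$ is non-thin at $\zeta$ exactly when

$$\sum_{k\ge1}\frac{k}{\log(2/cap(E_k))}=\infty,\qquad E_k:=\{z\in E\mid 2^{-k}<|z-\zeta|\le2^{1-k}\},$$

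where $cap$ is the logarithmic capacity. Nondegenerate intervals and the ternary Cantor set are non-thin at each of their points. Countable sets are thin everywhere. For a finite positive measure $\mu$ with compact support, put $U_\mu(z):=\int\log|z-\zeta|\,d\mu(\zeta)$.

**Theorem 2.4** ([1,17,18])

**a:** *Polar sets are thin everywhere. A union of two sets that are thin at $\zeta$ is thin at $\zeta$.*

**b:** *Let $u_j\le0$ be subharmonic on a disc, let $u=\limsup_j u_j$, and let $u^*$ be its upper semicontinuous regularization. Then $u^*$ is subharmonic (possibly $\equiv-\infty$), and $u^*=u$ outside a polar set. Moreover, $\limsup_j u_j(z_j)\le u^*(z)$ whenever $z_j\to z$ in the disc.*

**c:** *A subharmonic function that is finite at a point is, near that point, the sum of some $U_\mu$ and a harmonic function.*

**d:** *If probability measures $\mu_j$ on a compact set converge weakly to $\mu$, and $z_j\to z$, then $\limsup_j U_{\mu_j}(z_j)\le U_\mu(z)$.*

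## 3 Constraint qualifications

Let $\pi:=\{g_y(x)\le0\mid y\in I\}$ be the constraint system of SIP, and let $P$ be its feasible set. For $\bar x\in P$ put

$$I^{\bar x}:=\{y\in I\mid g_y(\bar x)=0\},\qquad Z(\bar x):=\bigcup_{y\in I^{\bar x}}\partial_cg_y(\bar x),\qquad G(x):=\sup_{y\in I}g_y(x).$$

**Definition 3.1** ([8]) At $\bar x$, the system $\pi$ satisfies

- the CCQ if $Z^s(\bar x)\ne\varnothing$;
- the KTCQ if $Z^0(\bar x)\subseteq A(P,\bar x)$;
- the GCQ if $Z^0(\bar x)\subseteq\overline{conv}(T(P,\bar x))$;
- the PLV property if $G$ is Lipschitz near $\bar x$ and $\partial_cG(\bar x)\subseteq conv(Z(\bar x))$.

**Definition 3.2** The system is *of class $C^M$* at $\bar x$ if, for all $x$ near $\bar x$, the functions $g(x,\cdot)$ extend to one open neighbourhood of $I$ and satisfy (1) there with one constant $B$. It is *analytic* if this holds with an analytic weight. Equivalently, these functions have uniformly bounded holomorphic extensions to one complex neighbourhood of $I$.

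We also consider three side conditions at $\bar x$.

**(F)** The active set $I^{\bar x}$ is finite.

**(L)** The functions $g_y$ have a common Lipschitz constant on a neighbourhood of $\bar x$.

**(H)** There is $\alpha>0$ such that, for every $y\in I$ and $d\in\mathbb R^n$,

$$g_y(\bar x+td)=g_y(\bar x)+t\,g_y'(\bar x;d)+O(t^{1+\alpha})\qquad(t\downarrow0).$$

The implied constant may depend on $y$ and $d$ in any way.

Condition (H) holds, for instance, if each $g_y$ is a finite maximum or minimum of $C^2$ functions. Definition 3.2 imposes no continuity in $y$ on subgradients.

A system of class $C^M$ is equicontinuous in $y$ and continuous in $x$, so $g$ is jointly continuous near $\{\bar x\}\times I$. Hence the constraints from any compact set of inactive indices stay uniformly negative near $\bar x$. If $I^{\bar x}=\varnothing$, then $\bar x$ is interior to $P$ and our conclusions are trivial. We assume from now on that $I^{\bar x}\neq\varnothing$.

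In all positive cases we shall prove that

$$d\in Z^s(\bar x)\ \Longrightarrow\ \bar x+td\in P\ \text{ for all small }t>0. \tag{2}$$

As in the proof of [8, Theorem 3.7], taking closures then shows that the CCQ implies the KTCQ.

The first lemma is a version of Leja's polynomial lemma.

**Lemma 3.3** *Let $\{h_\lambda\}$ be a uniformly bounded family of holomorphic functions on a complex neighbourhood of a cube $Q$, and let $t_\lambda\in(0,1]$. Suppose that $\sup_\lambda|h_\lambda(y)|/t_\lambda<\infty$ for each $y\in Q$. Then $\sup_\lambda\|h_\lambda\|_Q/t_\lambda^\beta<\infty$ for each $\beta\in(0,1)$.*

*Proof* Take $C_0,a$ from Theorem 2.3(b). Put $\eta:=a(1-\beta)$ and take $\delta$ from Theorem 2.3(c). The closed sets

$$E_\ell:=\{y\in Q\mid |h_\lambda(y)|\le\ell\,t_\lambda\ \text{ for all }\lambda\}$$

increase to $Q$, so we can fix $\ell$ with $vol(Q\setminus E_\ell)\le\delta$.

Given $\lambda$, let $D:=\lceil a^{-1}\log(1/t_\lambda)\rceil$. Choose a polynomial $\Pi$ of degree at most $D$ with $\|h_\lambda-\Pi\|_Q\le C_0t_\lambda$. Then $\|\Pi\|_{E_\ell}\le(\ell+C_0)t_\lambda$, and therefore

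$$\|h_\lambda\|_Q\le C_0t_\lambda+e^{\eta D}(\ell+C_0)t_\lambda\le\big(C_0+e^\eta(\ell+C_0)\big)t_\lambda^\beta.\qquad\square$$

In what follows, $h_x:=g(x,\cdot)-g(\bar x,\cdot)$.

**Lemma 3.4** *Let $K,S$ be nonempty compact subsets of a cube $Q$, and let $k\ge2$, $N>1$ and $c,\beta>0$. Suppose that*

- *the functions $g(x,\cdot)$ are bounded in $C^k(Q)$ for $x$ near $\bar x$;*
- *$g(\bar x,\cdot)=0$ on $S$, and $g(\bar x,\cdot)\le-c\,dist(\cdot,S)^N$ on $K$;*
- *$\|h_x\|_Q=O(\|x-\bar x\|^\beta)$.*

*Then*

$$\max_{y\in K}g(x,y)\le\max_{y\in S}g(x,y)+O(\|x-\bar x\|^\gamma),\qquad\gamma:=\beta\,\frac{k-1}k\,\frac N{N-1}.$$

*Proof* By Theorem 2.3(a), $\Lambda:=\|\nabla h_x\|_Q=O(\|x-\bar x\|^{\beta(k-1)/k})$. Let $y\in K$, let $z$ be a nearest point of $S$, and put $\rho:=\|y-z\|$. Then

$$g(x,y)-g(x,z)=g(\bar x,y)+h_x(y)-h_x(z)\le-c\rho^N+\Lambda\rho\le c^{-1/(N-1)}\Lambda^{N/(N-1)}. \tag{3}$$

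The last inequality holds because $\Lambda\rho-c\rho^N$ is positive only when $\rho<(\Lambda/c)^{1/(N-1)}$. $\square$

We deduce that the inactive constraints are negligible to first order. Here the active set is arbitrary.

**Theorem 3.5** *Let $I$ be compact and semialgebraic. Suppose that $\pi$ is analytic at $\bar x$, or that it is of a quasianalytic class and satisfies (L). Then, for some $\gamma>1$,*

$$G(x)=\max_{y\in I^{\bar x}}g_y(x)+O(\|x-\bar x\|^\gamma).$$

*Proof* Only the upper bound needs proof. It suffices to treat the indices $\phi(v)$, $v\in K:=[-1,1]^p$, for one of the maps $\phi$ of Theorem 2.2(a). Put $\tilde g(x,v):=g(x,\phi(v))$ and $Q:=[-2,2]^p$. This system is of the same class as $\pi$, and each of its constraints is a constraint of $\pi$.

If $\tilde g(\bar x,\cdot)$ has no zero in $K$, then $\tilde g(x,\cdot)$ is uniformly negative on $K$ for $x$ near $\bar x$, and the bound is clear.

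Otherwise, let $S$ be the set of zeros in $Q$. Zeros outside $Q$ have distance at least $1$ from $K$, so Theorem 2.2(b) gives $\tilde g(\bar x,\cdot)\le-c\,dist(\cdot,S)^N$ on $K$. For every $\beta\in(0,1)$ we also have

$$\|h_x\circ\phi\|_Q=O(\|x-\bar x\|^\beta).$$

Under (L) this is immediate. In the analytic case it follows from Lemma 3.3, with $\lambda=x$ and $t_\lambda=\|x-\bar x\|$, because each single constraint is locally Lipschitz.

Choose $k>N$, and then $\beta$ so close to $1$ that the exponent $\gamma$ of Lemma 3.4 exceeds $1$. Since $\phi(S)\subseteq I^{\bar x}$, that lemma gives the bound. $\square$

**Theorem 3.6** *Let $I$ be compact and semialgebraic. Then (2) holds, and hence the CCQ implies the KTCQ at $\bar x$, in each of the following cases.*

(i) *$\pi$ is of a quasianalytic class and satisfies (F) and (L).*

(ii) *$\pi$ is analytic and satisfies (F).*

(iii) *$\pi$ is analytic and satisfies (H). In this case $y\mapsto g_y'(\bar x;d)$ is continuous on $I$ for every $d$.*

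*Proof* (i), (ii): Let $d\in Z^s(\bar x)$. Then $g_y^0(\bar x;d)<0$ for each of the finitely many active $y$. So there is $\varepsilon>0$ with $\max_{y\in I^{\bar x}}g_y(\bar x+td)\le-\varepsilon t$ for small $t>0$. Theorem 3.5 gives $G(\bar x+td)<0$ for small $t>0$.

(iii): Fix any $d$ and put $\Delta_t:=h_{\bar x+td}/t$. The functions

$$2t(\Delta_{2t}-\Delta_t)=g(\bar x+2td,\cdot)-2g(\bar x+td,\cdot)+g(\bar x,\cdot)$$

are holomorphic and uniformly bounded near $I$ for small $t$. By (H) they are $O(t^{1+\alpha})$ at each point of $I$. Compose them with the maps of Theorem 2.2(a) and apply Lemma 3.3 with $t_\lambda=t^{1+\alpha}$. This gives $\|\Delta_{2t}-\Delta_t\|_I=O(t^{\alpha/2})$. Summing over $t/2,t/4,\dots$, we obtain

$$\sup_{y\in I}|\Delta_t(y)-g_y'(\bar x;d)|=O(t^{\alpha/2}).$$

In particular, $g_y'(\bar x;d)$ is continuous in $y$.

Now let $d\in Z^s(\bar x)$. Then $g_y'(\bar x;d)\le g_y^0(\bar x;d)<0$ on the compact set $I^{\bar x}$. Hence $I^{\bar x}$ has an open neighbourhood $W$ in $I$ on which $\Delta_t<0$ for all small $t$. The constraints indexed by $W$ therefore hold at $\bar x+td$. Those indexed by the compact set $I\setminus W$ hold by joint continuity. $\square$

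The next example shows that Theorem 3.6 is not a consequence of [8, Theorem 3.7]. The PLV property can fail when all of the above hypotheses hold together.

**Example 3.7** Let $n=1$, $I=[0,1]$, $\bar x=0$ and $\tau_j:=2^{-j^3}$. Take a smooth function $\theta$ supported in $(-1,1)$, with $0\le\theta\le\theta(0)=2$. Define

$$g(x,y):=-x-(y-x)^2+\sum_{j\ge2}\tau_j\,\theta\Big(\frac{x-1/j}{\tau_j}\Big)\,\tau_j^{(y-1/j)^2}.$$

The intervals $[1/j-2\tau_j,\,1/j+\tau_j]$ are disjoint. The sum is bounded by $2$ on the strip $|\mathrm{Im}\,y|<1$, so the system is analytic. For real $y$ the sum is $O(x^2)$, which gives (H).

The $x$-derivative of the $j$th term is at most $\|\theta'\|_{\mathbb R}\,\tau_j^{(y-1/j)^2}$ in modulus. This quantity is uniformly bounded and tends to $0$ for each $y\in I$. Thus (L) holds and each $g_y$ is $C^1$. Moreover $I^{\bar x}=\{0\}$ and $Z(\bar x)=\{-1\}$, so (F) and the CCQ hold. However,

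$$G(1/j-2\tau_j)=G(1/j)=-1/j+2\tau_j>G(1/j-\tau_j).$$

So $G$ has local minimizers tending to $0$. Consequently $0\in\partial_cG(0)$, and $0$ even belongs to the limiting subdifferential.

All the remaining examples come from one construction. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(1/4,2)$ and equals $1$ on $[1/2,1]$. Let $e_1$ be the first coordinate vector.

**Lemma 3.8** *Let $J\subseteq\mathbb N$ be infinite, with least element $j_0$. Let $s$ and $b_j$, $j\in J$, be nonnegative functions on $I$, where $s$ has a zero. Suppose that*

$$2^jb_j(y)\to0\ \text{ for each }y\in I,\qquad b_j(y_j)-s(y_j)>2^{-j}\ \text{ for some }y_j\in I\quad(j\in J). \tag{4}$$

*Let $\psi\ge0$ be smooth, with $\psi(t)=0$ for $t\le2^{-j_0-1}$ and $\psi(t)>t$ for $t\ge2^{-j_0}$. Put $\bar x=0$ and*

$$g(x,y):=-x_1+\psi(x_1)-s(y)+\sum_{j\in J}\chi(2^jx_1)\,b_j(y).$$

(a) *Each $g_y$ is $C^1$, $I^{\bar x}=s^{-1}(0)$ and $Z(\bar x)=\{-e_1\}$. The CCQ holds and the KTCQ fails at $\bar x$.*

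(b) *If $J=\{j\mid j\ge j_0\}$, then $P=\{x\mid x_1=0\}$ and the GCQ fails at $\bar x$.*

(c) *If $\sup_j2^j\|b_j\|_I<\infty$, then (L) holds. If $2^{jk}b_j(y)\to0$ for all $k$ and $y$, then each $g_y$ is $C^\infty$, and so (H) holds.*

(d) *If $s$ and all $b_j$ satisfy (1) on one neighbourhood of $I$ with one constant, then the system is of class $C^M$.*

*Proof* At most three terms of the sum are nonzero at any $x$. The $k$th derivative of the $j$th term with respect to $x_1$ is $O(2^{jk}b_j(y))$. This gives (c), (d), and the first sentence of (a). The CCQ holds because $e_1\in Z^s(\bar x)$.

If $j\in J$ and $2^{-j-1}\le x_1\le2^{-j}$, then

$$g(x,y_j)\ge-2^{-j}-s(y_j)+b_j(y_j)>0.$$

Hence $dist(te_1,P)\ge t/3$ for $t=\frac34\,2^{-j}$, $j\in J$. Thus $e_1\notin A(P,\bar x)$, and the KTCQ fails.

The constraint indexed by a zero of $s$ excludes $x_1<0$ and $x_1\ge2^{-j_0}$. In case (b), therefore, $P$ is the hyperplane $x_1=0$. Then $\overline{conv}(T(P,\bar x))=P$ does not contain $e_1$. $\square$

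In the next three examples $I=[0,1]$ and $J=\{j\mid j\ge j_0\}$ with $j_0$ large. In each of them $y_j\to0$.

**Example 3.9** *If $M$ is not quasianalytic, the CCQ does not imply the GCQ in the class $C^M$, even under (F), (L) and (H).*

By Theorem 2.2(c), choose $\varphi_l\ge0$ supported in $(2^{-l-1},2^{-l})$, with $[\varphi_l]_M<\infty$ and $\max\varphi_l=\varphi_l(z_l)=1$, for $l\ge0$. Choose $j_0<j_1<\cdots$ with $[\varphi_l]_M\le2^{j_l}$, and put

$$b_j:=2^{1-j}\varphi_l,\qquad y_j:=z_l\qquad(j_l\le j<j_{l+1}).$$

Then $[b_j]_M\le2$ and $\|b_j\|_I=2^{1-j}$. For each $y$ we have $b_j(y)=0$ for all large $j$.

Next, choose functions $\eta_i\ge0$, $i\ge1$, compactly supported in $(0,\infty)$, with $[\eta_i]_M<\infty$, such that the sets $\{\eta_i>0\}$ cover $(0,1]$. The support of each $\eta_i$ contains only finitely many $z_l$. So there are $c_i>0$ with

$$c_i[\eta_i]_M\le2^{-i},\qquad c_i\eta_i(z_l)\le2^{-i}\,2^{-j_{l+1}}\quad\text{for all }l.$$

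The function $s:=\sum_ic_i\eta_i$ satisfies $[s]_M\le1$, and its only zero in $I$ is $0$. Also $s(z_l)\le2^{-j_{l+1}}$, which gives (4). Lemma 3.8 proves the assertion.

**Example 3.10** *If $M$ is not analytic, the CCQ does not imply the GCQ in the class $C^M$, either under (F) and (H), or under (L) and (H).*

Since $M_k^{1/k}\to\infty$, the numbers $K_l:=\sup_k(2l^{3/2})^k/M_k$ are finite. Let $l=l(j)\le j$ tend to infinity so slowly that $K_l\le2^{j/4}$ for large $j$. Put

$$q_j(y):=2^{-jl^3y^2}.$$

We have $|q_j|\le2^{j/4}$ on the strip $|\mathrm{Im}\,y|\le\frac12l^{-3/2}$. Cauchy's estimates give the first of the following bounds, and the second is immediate:

$$[q_j]_M\le2^{j/2},\qquad q_j(y)\le2^{-jl}\ \text{ for real }y\text{ with }|y|\ge1/l. \tag{5}$$

For (F) and (H), take

$$s(y):=y^2,\qquad b_j(y):=4\cdot2^{-j/2}\,y\,q_j(y),\qquad y_j:=2^{-j/2}.$$

Since $q_j(y_j)\to1$, we have $b_j(y_j)-s(y_j)=(4q_j(y_j)-1)2^{-j}>2^{-j}$ for large $j$. Also $b_j(0)=0$.

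For (L) and (H), take

$$s:=0,\qquad y_j:=1/l,\qquad b_j(y):=2^{1-j}q_j(y-y_j).$$

Here $b_j(y_j)=\|b_j\|_I=2^{1-j}$. Every $y\in I$, including $y=0$, satisfies $|y-y_j|\ge1/l$ for large $j$.

In both cases (5) shows that the $b_j$ satisfy (1) uniformly on $(-2,2)$, and that $2^{jk}b_j(y)\to0$ for all $k$ and all $y\in I$. Lemma 3.8 applies.

**Example 3.11** *For analytic systems satisfying (L), the CCQ does not imply the GCQ. Moreover, the factor $t^\alpha$ in (H) cannot be replaced by any modulus that decays more slowly than every power.*

Let $\omega:(0,1]\to(0,1)$ be nondecreasing, with $\omega(t)\to0$ and $\log\omega(t)/\log t\to0$ as $t\downarrow0$. Define $y_j>0$ by $2^{-jy_j^2}=\omega(2^{-j-2})$. Then $y_j\to0$. Take

$$s:=0,\qquad b_j(y):=2^{1-j}\,2^{-j(y-y_j)^2}.$$

We have $|b_j|\le2$ on the strip $|\mathrm{Im}\,y|\le1$, and $b_j(y_j)=\|b_j\|_I=2^{1-j}$. For each $y\in I$ and all large $j$ we have $|y-y_j|\ge y_j$, so that $b_j(y)\le2^{1-j}\omega(2^{-j-2})$. Lemma 3.8 applies, and each constraint satisfies $g_y(x)=-x_1+O(|x_1|\,\omega(|x_1|))$.

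We can now state the classification.

**Theorem 3.12** *Let $n\ge1$, let $I\subset\mathbb R^m$ be an infinite compact semialgebraic set, and let $M$ be a weight. Impose any subset of the conditions (F), (L), (H). The following table states exactly when the CCQ implies the KTCQ for all systems of class $C^M$ on $I$ that satisfy the imposed conditions.*

| Conditions imposed | The implication holds |
|---|---|
| {F, L} or {F, L, H} | if and only if $M$ is quasianalytic |
| {F}, {H}, {F, H} or {L, H} | if and only if $M$ is analytic |
| none, or {L} | for no $M$ |

*The same table describes the implication from the CCQ to the GCQ.*

*Proof* Sufficiency is Theorem 3.6, since the KTCQ implies the GCQ. For $I=[0,1]$, necessity in the three rows is shown by Examples 3.9, 3.10 and 3.11 respectively. For the last row, note that an analytic system belongs to every class $C^M$.

A general $I$ has finitely many connected components, so one of them contains more than one point. Take $\bar y$ in that component and put $\varrho(y):=c\|y-\bar y\|^2$. For small $c>0$ there is $\varepsilon>0$ with $[0,\varepsilon]\subseteq\varrho(I)\subseteq[0,1]$.

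In each example, replace $s$ and $b_j$ by $s\circ\varrho$ and $b_j\circ\varrho$, and increase $j_0$ so that all $y_j\le\varepsilon$. The hypotheses of Lemma 3.8 are preserved. Condition (F) is preserved as well, since $\varrho^{-1}(0)=\{\bar y\}$. $\square$

If the order at which the constraints become inactive is prescribed, finitely many derivatives suffice.

**Theorem 3.13** *Let $I=[0,1]^m$, let $k\ge2$ be an integer, and let $N>1$. Consider the systems that satisfy (F) and (L), for which the functions $g(x,\cdot)$ are bounded in $C^k(I)$ for $x$ near $\bar x$, and for which*

$$g(\bar x,y)\le-c\,dist(y,I^{\bar x})^N\qquad(y\in I)$$

*with some $c>0$. If $k>N$, all of them satisfy (2). If $k\le N$, one of them satisfies the CCQ but not the GCQ.*

*Proof* Let $k>N$. Lemma 3.4, with $K=Q=I$, $S=I^{\bar x}$ and $\beta=1$, gives $\gamma>1$. We conclude as in Theorem 3.6(i).

Let $k\le N$, and write $y=(y^{(1)},\dots,y^{(m)})$. Apply Lemma 3.8 with $J=\mathbb N$ and

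$$s(y):=\sum_i\big(y^{(i)}\big)^k,\qquad b_j(y):=3\cdot2^{-j}\chi\big(2^{j/k}y^{(1)}\big),\qquad y_j:=(2^{-j/k},0,\dots,0).$$

The $b_j$ are bounded in $C^k(I)$, satisfy $\|b_j\|_I=3\cdot2^{-j}$, and vanish at each fixed $y$ for large $j$. Also $b_j(y_j)-s(y_j)=2^{1-j}$, and $s(y)\ge c\|y\|^N$ on $I$ for some $c>0$. $\square$

Thus, under (F), (L) and quadratic growth, three bounded derivatives in the index are enough and two are not.

We finally drop the assumption that $I$ is semialgebraic. On the line, the admissible index sets are described by potential theory.

**Theorem 3.14** *Let $I\subset\mathbb R$ be compact.*

(a) *Let $\pi$ be analytic and satisfy (F). Suppose that each active index is either isolated in $I$ or a point at which $I$ is non-thin. Then (2) holds.*

(b) *Let $\bar y$ be a limit point of $I$ at which $I$ is thin. Then there is an analytic system with $C^1$ constraints and $I^{\bar x}=\{\bar y\}$ that satisfies the CCQ but not the KTCQ. The GCQ can be made to fail as well if, for some $\kappa\ge2$,*

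$$I\cap\{y\mid r^\kappa\le|y-\bar y|\le r\}\ne\varnothing\qquad\text{for all small }r>0. \tag{6}$$

*In particular, for $\bar y\in I$, the CCQ implies the KTCQ for all analytic systems with $I^{\bar x}=\{\bar y\}$ if and only if $\bar y$ is isolated in $I$ or $I$ is non-thin at $\bar y$.*

*Proof* (a): Let $d\in Z^s(\bar x)$. By joint continuity, it suffices to check the constraints in some fixed neighbourhood of each active index $\bar y$. There is $\varepsilon>0$ with $g(\bar x+td,\bar y)\le-\varepsilon t$ for small $t>0$. This settles the isolated case.

Let $I$ be non-thin at $\bar y$. By (F), the analytic function $g(\bar x,\cdot)$ does not vanish identically near $\bar y$. So $g(\bar x,y)\le-c|y-\bar y|^N$ for $y\in I$ near $\bar y$, with some $c>0$ and $N\ge2$.

Put $\beta:=1-1/(2N)$ and $H_t:=h_{\bar x+td}$. For small $t$, the functions $H_t$ are holomorphic on a fixed disc $\Omega$ centred at $\bar y$, and bounded there by a constant $B$. We claim that, for some $\rho>0$,

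$$|H_t(z)|\le t^\beta\qquad\text{for }|z-\bar y|\le\rho\text{ and }0<t<\rho. \tag{7}$$

Otherwise there are $t_j\downarrow0$ and $z_j\to\bar y$ with $|H_{t_j}(z_j)|>t_j^\beta$. The functions

$$u_j:=\frac{\log(|H_{t_j}|/B)}{\log(1/t_j)}$$

are subharmonic and nonpositive on $\Omega$. Each $g_y$ is locally Lipschitz, so $u:=\limsup_ju_j\le-1$ on $I\cap\Omega$. By Theorem 2.4(b), $u^*\le-1$ on $I\cap\Omega$ outside a polar set. By Theorem 2.4(a), removing this polar set leaves a set that is non-thin at $\bar y$. Hence $u^*(\bar y)\le-1$. On the other hand,

$$u^*(\bar y)\ge\limsup_ju_j(z_j)\ge-\beta>-1.$$

This contradiction proves (7).

By (7) and Cauchy's estimate, $|H_t'|=O(t^\beta)$ on the disc $|z-\bar y|\le\rho/2$. The computation (3) now gives, for $y\in I$ in a fixed neighbourhood of $\bar y$,

$$g(\bar x+td,y)\le-\varepsilon t+O(t^{\beta N/(N-1)}).$$

Since $\beta N/(N-1)>1$, the right-hand side is negative for small $t$.

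(b): We may assume that $\bar y=0$ and $I\subseteq[-R,R]$. Let $\Omega:=\{z\in\mathbb C\mid |z|<R+1\}$. The proof has two parts.

• We first construct a constant $c_2>0$, numbers $\sigma_l\in(0,1)$, and entire functions $\Phi_l$, $l\ge1$, that are nonnegative on $\mathbb R$ and satisfy

$$\Phi_l(0)=1,\qquad\Phi_l\le\sigma_l\ \text{ on }\{y\in I\mid |y|\ge1/l\},\qquad|\Phi_l|\le\sigma_l^{-c_2}\ \text{ on }\Omega. \tag{8}$$

Thinness is used to make $c_2$ independent of $l$.

By thinness and Theorem 2.4(c), there are a nonzero measure $\mu$ with compact support and numbers $a,\delta>0$ such that $U_\mu(0)$ is finite and

$$U_\mu(y)\le U_\mu(0)-\delta\qquad(y\in I,\ 0<|y|\le a).$$

After rescaling $\mu$ and $\delta$, we may assume that $\mu$ is a probability measure. The function $\log|\zeta|$ is $\mu$-integrable. By the strong law of large numbers, there are nonzero points $\zeta_1,\zeta_2,\dots$ in the support of $\mu$ whose empirical measures converge weakly to $\mu$ and for which $D^{-1}\sum_{i\le D}\log|\zeta_i|\to U_\mu(0)$. Put

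$$\Pi_D(z):=\prod_{i=1}^D\Big(1-\frac z{\zeta_i}\Big)\Big(1-\frac z{\overline{\zeta_i}}\Big).$$

Then $\Pi_D(0)=1$ and $\Pi_D\ge0$ on $\mathbb R$. The $\zeta_i$ and the averages of $\log|\zeta_i|$ are bounded, so $|\Pi_D|\le e^{c_1D}$ on $\Omega$, with $c_1>0$ independent of $D$.

By Theorem 2.4(d),

$$\limsup_{D\to\infty}\ \sup\Big\{\frac1{2D}\log\Pi_D(y)\ \Big|\ y\in I,\ 1/l\le|y|\le a\Big\}\le-\delta.$$

So we can choose $D=D_l\ge1$ with $\Pi_D\le e^{-\delta D}$ on this compact set. The conditions (8) then hold for

$$\Phi_l(z):=\Pi_D(z)\exp\big(-(c_1+\delta)Dz^2/a^2\big),\qquad\sigma_l:=e^{-\delta D},$$

with $c_2:=\delta^{-1}\big(c_1+(c_1+\delta)(R+1)^2/a^2\big)$. The exponential factor gives the bound $\Phi_l\le\sigma_l$ at the points of $I$ with $|y|>a$.

• Fix $\kappa\ge2$, chosen as in (6) if that condition holds. Fix an even integer $N\ge2\kappa+4\kappa c_2$, and put $r_j:=2^{-j/N}$. Let $w=w(j,l)$ be the least positive integer with $\sigma_l^w\le r_j^{3\kappa}$.

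For fixed $l$ we have $w=O(j)$, so $wr_j\to0$. Hence, for all sufficiently large $j$,

$$r_j^{4\kappa}\le\sigma_l^w\le r_j^{3\kappa},\qquad\Phi_l^w\ge\tfrac34\ \text{ on }[-r_j,r_j]. \tag{9}$$

Let $l=l(j)$ tend to infinity so slowly that (9) holds for all large $j$.

Let $J$ be the set of those large $j$ for which there is $y_j\in I$ with $r_j^\kappa\le|y_j|\le r_j$. This set is infinite, because $0$ is a limit point of $I$ and $r_{j+1}\ge r_j^\kappa$. Under (6) we may take $J=\{j\mid j\ge j_0\}$. Define

$$s(y):=y^N,\qquad b_j(y):=4\cdot2^{-j}\,(y/y_j)^2\,\Phi_l(y)^w.$$

By (9), $b_j(y_j)-s(y_j)\ge3\cdot2^{-j}-2^{-j}>2^{-j}$. We have $b_j(0)=0$. For $y\in I\setminus\{0\}$ and large $j$, (8) and (9) give $2^jb_j(y)\le4R^2r_j^\kappa$. Thus (4) holds. Finally, on $\Omega$,

$$|b_j|\le4(R+1)^2\,r_j^{N-2\kappa-4\kappa c_2}\le4(R+1)^2.$$

The system of Lemma 3.8 is therefore analytic and has the stated properties. $\square$

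For analytic systems whose only active index is $0$, the CCQ thus implies the KTCQ when $I$ is the ternary Cantor set. When $I=\{0,1,\frac12,\frac13,\dots\}$, it does not even imply the GCQ.

## 4 Necessary optimality conditions

We now obtain the conclusions of [8, Corollary 4.5] without the PLV property.

**Theorem 4.1** (Fritz John and KKT conditions) *Let $\bar x$ be an optimal solution of SIP. Suppose that $\pi$ satisfies the hypotheses of one of the cases of Theorem 3.6, of Theorem 3.13 with $k>N$, or of Theorem 3.14(a).*

(a) *We have $0\in\overline{conv}\big(\partial_cf(\bar x)\cup Z(\bar x)\big)$.*

(b) *If the CCQ holds at $\bar x$, then $0\in\partial_cf(\bar x)+\overline{cone}(Z(\bar x))$.*

(c) *Suppose that the CCQ holds, and that either (F) holds or all active constraints are regular at $\bar x$. Then there are $\lambda_y\ge0$, only finitely many of them nonzero, such that*

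$$0\in\partial_cf(\bar x)+\sum_{y\in I^{\bar x}}\lambda_y\,\partial_cg_y(\bar x). \tag{10}$$

*Proof* (a): Otherwise, strict separation gives $d\in Z^s(\bar x)$ with $f^0(\bar x;d)<0$. By (2), the points $\bar x+td$ are feasible for small $t>0$, and they have a smaller objective value than $\bar x$. This is a contradiction.

(b): By (2), the KTCQ holds. According to [8, Theorem 4.3(a)], the KTCQ at an optimal solution gives the stated inclusion.

(c): Under (F), the set $Z(\bar x)$ is compact. If (F) fails, we are in case (iii) of Theorem 3.6. By regularity, the support function of $\partial_cg_y(\bar x)$ is then $g_y'(\bar x;\cdot)$ for active $y$, and it is continuous in $y$ in each direction. Hence $y\mapsto\partial_cg_y(\bar x)$ is bounded and has a closed graph on the compact set $I^{\bar x}$, so $Z(\bar x)$ is again compact.

The CCQ gives $0\notin conv(Z(\bar x))$, and so $cone(Z(\bar x))$ is closed. Now (10) follows from (b). $\square$

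For an interval the hypotheses become particularly simple.

**Corollary 4.2** *Let $I$ be a compact interval, and let $\pi$ be analytic at an optimal solution $\bar x$. If the CCQ holds and at least one constraint is inactive at $\bar x$, then (10) holds.*

*Proof* The analytic function $g(\bar x,\cdot)$ is not identically zero on $I$, so (F) holds. $\square$

The last theorem shows that the thresholds of Sect. 3 are also thresholds for the optimality conditions.

**Theorem 4.3** *Consider any negative case of Theorem 3.12 or Theorem 3.13, or the situation of Theorem 3.14(b) under (6). There is a problem of the corresponding kind, with a linear objective and $C^1$ constraints, that has an optimal solution at which the CCQ holds and all three conclusions of Theorem 4.1 fail.*

*Proof* Each of these counterexamples falls under Lemma 3.8(b). So $P=\{x\mid x_1=0\}$ and $Z(0)=\{-e_1\}$. Take $f(x):=-x_1$. Then $0$ is optimal, but neither of the sets

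$$\overline{conv}\big(\partial_cf(0)\cup Z(0)\big)=\{-e_1\},\qquad\partial_cf(0)+\overline{cone}(Z(0))=\{-\lambda e_1\mid\lambda\ge1\}$$

contains the origin. $\square$

In particular, Example 3.11 shows that the inactive constraint in Corollary 4.2 is needed.

**Remark 4.4** Theorem 3.14 is an exact criterion for the KTCQ. It is also exact for the GCQ and the KKT condition among the index sets that satisfy (6). For thin index sets that violate (6), our construction only shows that the KTCQ fails, and we make no claim about multipliers.
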